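# Admissible proper Bayes improvements in simultaneous estimation of normal precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns estimation of $k$ precision matrices of orders $p_1,\dots,p_k$ under quadratic loss, from independent Wishart matrices with $n_i>p_i+3$ degrees of freedom. Any estimator with finite risk is shown to be replaceable by an admissible proper Bayes estimator at an explicit cost in risk. As a consequence, a proper Bayes estimator dominating the unbiased estimator exists if and only if $p_*=\sum_i p_i\ge2$. It can then be chosen admissible, and so as to keep at every parameter value the fraction $1-4k/p_*^3$ of the risk reduction of any given improved estimator. With at least three free parameters, all constant multiples of the inverse Wishart matrices are dominated by admissible proper Bayes estimators as well. These are existence results. The superharmonic condition of Tsukuma and Kubokawa (2006) is shown to yield only inadmissible estimators if every $n_i\le 3p_i/2+1$. If $p_*\ge2$ and every $n_i>4p_i$, we give an admissible estimator in closed form that satisfies it.

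*Key words and phrases:* Admissibility, decision theory, proper Bayes estimator, simultaneous estimation, superharmonic function, Wishart distribution.

## 1 Introduction

Improvements on the unbiased estimator of a normal precision matrix go back to Efron and Morris (1976) and Haff (1977, 1979), and were continued by Dey (1987) and Tsukuma and Konno (2006). Berger (1980) studied the related problem for several gamma parameters. Tsukuma and Kubokawa (2006) obtained an analogue of the superharmonic condition of Stein (1981), together with improved generalized Bayes estimators, and Tsukuma and Kubokawa (2009) developed the scalar case. More recently, Yekutieli et al. (2026) derived oracle Bayes rules and assessed hierarchical approximations to them numerically, and Li and Komaki (2026) treated admissibility for gamma prediction under Kullback–Leibler loss. For a normal mean, Strawderman (1971) found proper Bayes estimators dominating the unbiased estimator in five or more dimensions. We know of no such result for precision matrices under quadratic loss, and our purpose is to establish one.

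Let $S=(S_1,\dots,S_k)$ have independent components
$$S_i\sim\mathcal W_{p_i}(\Sigma_i,n_i),\qquad n_i>p_i+3,\tag{1.1}$$
and put $\Lambda=(\Sigma_1^{-1},\dots,\Sigma_k^{-1})$. An estimator $\delta=(\delta_1,\dots,\delta_k)$ has the risk
$$R(\delta,\Lambda)=E_\Lambda\Big[\sum_i\operatorname{tr}(\delta_i-\Lambda_i)^2\Big].\tag{1.2}$$
The usual estimators are $\delta^c=(c_1S_1^{-1},\dots,c_kS_k^{-1})$, and $c_i=n_i-p_i-1$ gives the unbiased estimator $\delta^{UB}$. We write
$$p_*=\sum_i p_i,\qquad d=\sum_i p_i(p_i+1)/2.$$

On the $d$-dimensional space of $k$-tuples of symmetric matrices, let $A\circ B=\sum_i\operatorname{tr}A_iB_i$, with norm $\|\cdot\|$. Let $\mathcal D$ be the gradient for this inner product, so that $\mathcal D\circ\mathcal D$ is its Laplacian. For a positive $C^2$ function $f$, put $\delta^f=\delta^{UB}-4\mathcal D\log f$. Theorem 2.1 of Tsukuma and Kubokawa (2006) states that, whenever integration by parts is valid,
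$$R(\delta^f,\Lambda)=R(\delta^{UB},\Lambda)+16E_\Lambda[\mathcal D\circ\mathcal Df/f].\tag{1.3}$$
Thus $\delta^f$ dominates $\delta^{UB}$ if
$$\mathcal D\circ\mathcal Df<0.\tag{1.4}$$

Such an estimator need not be Bayes, admissible or positive definite. We show that for $p_*\ge2$ there is a proper Bayes estimator $\delta^\pi$ which is admissible and positive definite and satisfies
$$R(\delta^\pi,\Lambda)<R(\delta^{UB},\Lambda)+16\Big(1-\frac{4k}{p_*^3}\Big)E_\Lambda[\mathcal D\circ\mathcal Df/f]\quad\text{for all }\Lambda.\tag{1.5}$$
No condition on the sample sizes beyond (1.1) is needed.

Section 2 proves the general theorem behind (1.5), and Section 3 applies it to $\delta^{UB}$ and $\delta^c$. Section 4 gives a lower bound for the constant in that theorem. Section 5 shows that (1.4) excludes admissibility in small samples, and gives a closed-form admissible estimator for larger samples.

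The priors of Sections 2 and 3 come from a fixed point argument and are not explicit. We also leave open whether every $\delta^c$ has a proper Bayes improvement when $d=2$, the case of two scalar precisions.

## 2 Approximation by admissible proper Bayes estimators

### 2.1 Main result

Let $\mathcal C$ be the open cone of positive definite $k$-tuples, $I=(I_{p_1},\dots,I_{p_k})$ and $\operatorname{tr}A=A\circ I$. The letter $K$ denotes positive constants that may change between occurrences. With $\mu_i=(n_i-p_i-1)/2$ and $w(\Lambda)=\prod_i|\Lambda_i|^{n_i/2}$, the density of $S$ is
$$q_\Lambda(S)\propto w(\Lambda)e^{-\Lambda\circ S/2}\prod_i|S_i|^{\mu_i}.$$
For a nonzero measure $\pi$ on $\mathcal C$, put
$$m_\pi=\int q_\Lambda\,d\pi,\qquad L_\pi(S)=\int w(\Lambda)e^{-\Lambda\circ S/2}\,d\pi.$$
When these are finite, the posterior mean is $\delta^\pi=-2\mathcal D\log L_\pi$, and it takes values in $\mathcal C$. It is called proper Bayes if $\pi$ has finite mass.

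Define
$$t=\operatorname{tr}S,\qquad u=\operatorname{tr}S^{-1},\qquad z=1+\log(tu),\qquad \varphi=u^2/z^2.$$
Since $tu\ge p_*^2$, we have $z\ge1$.

**Theorem 2.1** *Let $\delta$ be any estimator whose risk is finite everywhere, and let $\varepsilon>0$. There is a probability measure $\pi$ on $\mathcal C$ such that $\delta^\pi$ is admissible and*
$$R(\delta^\pi,\Lambda)\le R(\delta,\Lambda)+E_\Lambda\Big[\frac{16p_*}{(1+t)^2}+\varepsilon\varphi\Big]\quad\text{for all }\Lambda\in\mathcal C.\tag{2.1}$$

**Remark 2.1** Bayes rules obeying a prescribed risk bound were introduced by Hodges and Lehmann (1952). The difficulty here is that the last term of (2.1) is $O(\|\Lambda\|^2)$, as it must be for a comparison with $\delta^{UB}$. The usual multiplier argument would then bound only an integral such as $\int\|\Lambda\|^2d\pi$, which permits infinite mass near zero. Lemma 2.1 removes this difficulty.

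### 2.2 Proofs

Put $\omega=(1+t)^2$ and $b=4I/(1+t)$, so that $\omega\|b\|^2=16p_*$. Define the weighted risk
$$\rho(\delta,\Lambda)=E_\Lambda\big[\omega\|\delta-\Lambda+b\|^2\big].$$

**Lemma 2.1** *Let $G(S)\ge0$. If $\rho(\delta',\Lambda)\le\rho(\delta,\Lambda)+E_\Lambda[\omega G]$ for all $\Lambda$, then $R(\delta',\Lambda)\le R(\delta,\Lambda)+E_\Lambda[G]$ for all $\Lambda$.*

**Proof.** For a nonnegative function $F$ on $\mathcal C$, set
$$TF(\Lambda)=\int_0^\infty\frac x4e^{-x/2}\frac{w(\Lambda)}{w(\Lambda+xI)}F(\Lambda+xI)\,dx.$$
We have
$$\frac x4e^{-x/2}\frac{w(\Lambda)}{w(\Lambda+xI)}\,\omega\,q_{\Lambda+xI}(S)=q_\Lambda(S)\cdot\frac{(1+t)^2}{4}\,xe^{-x(1+t)/2}.$$
The last factor is a gamma density in $x$, with mean $4/(1+t)$ and variance $8/\omega$. Tonelli's theorem therefore shows that $T$ maps $E_\Lambda[\omega G]$ to $E_\Lambda[G]$, and maps $\rho(\delta,\Lambda)$ to $R(\delta,\Lambda)+8p_*E_\Lambda[1/\omega]$. Apply $T$ to the assumed inequality and cancel the common finite term. ■

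The next lemma uses the method of Blyth (1951), with logarithmic cutoffs as in Brown and Hwang (1982) and the symmetrization of Eaton (1992). Put $\psi(x)=x^2/(1+\log_+x)^2$, and note that
$$\psi(xe^y)\le\psi(x)e^{2y}(1+|y|)^2.\tag{2.2}$$

Let $\xi=\log(u/\operatorname{tr}\Lambda)$. Each ratio $(\Lambda_i)_{aa}/(S_i^{-1})_{aa}$ is chi-squared with $n_i-p_i+1>4$ degrees of freedom (Muirhead (1982), Theorem 3.2.12). Thus $e^\xi$ is a convex combination of reciprocals of such variables. By convexity of $x^r$ and $x^{-r}$, there is an $r>2$ with
$$\sup_\Lambda E_\Lambda[e^{r|\xi|}]<\infty.\tag{2.3}$$
In particular, $E_\Lambda[u^2]\le K\|\Lambda\|^2$.

**Lemma 2.2** *Let $\pi$ be a nonzero measure on $\mathcal C$ with $m_\pi$ finite everywhere. If $\int m_\pi\psi(u)\,dS<\infty$, then $\delta^\pi$ is admissible.*

**Proof.** By (2.3), $P_\Lambda(|\xi|\le K)\ge1/2$ for a constant $K$ free of $\Lambda$. Hence (2.2) gives $\psi(\operatorname{tr}\Lambda)\le KE_\Lambda[\psi(u)]$, and so $\int\psi(\operatorname{tr}\Lambda)\,d\pi<\infty$.

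Let $\mathbb E$ denote integration when $S$ has the measure $m_\pi dS$ and $\Lambda,\Lambda'$ are independent draws from the posterior given $S$. A prime marks a quantity evaluated at $\Lambda'$. Using (2.2) and (2.3) once more, we obtain
$$\mathbb E\big[\psi(u)\{e^{-3\xi}+(1+|\xi|)^{12}+(1+|\xi'|)^{12}\}\big]<\infty.\tag{2.4}$$

For large $J\ge1$, let
$$h=h_J(\Lambda)=\min\{1,(2-J^{-1}\log\operatorname{tr}\Lambda)_+\}.$$
Denote the marginal density and the posterior mean for $h^2\pi$ by $m_J$ and $\delta_J$. The Bayes risk of $\delta_J$ is at most $\int\|\Lambda\|^2h^2d\pi<\infty$. Put $\Delta_J=\int m_J\|\delta^\pi-\delta_J\|^2dS$. Since
$$m_J=m_\pi E[h^2\mid S],\qquad \delta_J-\delta^\pi=\frac{E[(h^2-h'^2)(\Lambda-\Lambda')\mid S]}{2E[h^2\mid S]},$$
the Cauchy–Schwarz inequality and symmetry give
$$\Delta_J\le2\,\mathbb E\big[(h-h')^2\|\Lambda-\Lambda'\|^2;\ \operatorname{tr}\Lambda'\le\operatorname{tr}\Lambda\big].$$

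The integrand tends to zero pointwise. On the indicated event, $\|\Lambda-\Lambda'\|\le2ue^{-\xi}$. If also $h\ne h'$, then $1+\log_+\operatorname{tr}\Lambda'\le3J$, whence
$$|h-h'|\le\frac{|\xi-\xi'|}J\le\frac{3|\xi-\xi'|(1+|\xi'|)}{1+\log_+u}.$$
The integrand is therefore at most $36\psi(u)e^{-2\xi}Z$, where $Z=(\xi-\xi')^2(1+|\xi'|)^2$. This bound is integrable by (2.4), because $e^{-2\xi}Z\le e^{-3\xi}+Z^3$. Thus $\Delta_J\to0$.

Suppose that the risk of $\tilde\delta$ nowhere exceeds that of $\delta^\pi$. Integration against $h^2\pi$ gives $\int m_J\|\tilde\delta-\delta_J\|^2dS\le\Delta_J$, so that $\int m_J\|\tilde\delta-\delta^\pi\|^2dS\le4\Delta_J$. As $m_J\uparrow m_\pi>0$, it follows that $\tilde\delta=\delta^\pi$ almost everywhere. ■

**Proof of Theorem 2.1.** Put
$$g(\Lambda)=E_\Lambda[\omega\varphi],\qquad\rho_0(\Lambda)=\rho(\delta,\Lambda)+16p_*+\varepsilon g(\Lambda).$$
For $\Lambda$ in a compact subset of $\mathcal C$, we have $\omega q_\Lambda\le Kq_{\lambda I}$ for some small $\lambda>0$. Hence $g$ and $\rho_0$ are finite and continuous. Also $g\ge1$, since $\omega\varphi\ge(tu/z)^2\ge1$.

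We first obtain the bound $\rho\le\rho_0$ on finite sets. Fix $\Lambda^{(0)}\in\mathcal C$ and a dense sequence $\Lambda^{(1)},\Lambda^{(2)},\dots$ in $\mathcal C$. For $x\in[0,\infty)^J$, let $\pi_x$ have mass $x_0=1$ at $\Lambda^{(0)}$ and mass $x_j$ at $\Lambda^{(j)}$ for $1\le j\le J$. Set
$$g_j=g(\Lambda^{(j)}),\qquad F_j(x)=\rho(\delta^{\pi_x},\Lambda^{(j)})-\rho_0(\Lambda^{(j)}).$$
The estimator $\delta^{\pi_x}$ is continuous in $x$ and lies in the convex hull of the $J+1$ points. Each $F_j$ is therefore continuous. Completing the square around the posterior mean gives
$$\begin{aligned}\sum_{j=0}^Jx_j\{\rho(\delta^{\pi_x},\Lambda^{(j)})-\rho(\delta,\Lambda^{(j)})\}
&=\int m_{\pi_x}\omega\{\|b\|^2-\|\delta-\delta^{\pi_x}+b\|^2\}\,dS\\&\le16p_*\sum_{j=0}^Jx_j.\end{aligned}$$
Since $F_0\ge-\rho_0(\Lambda^{(0)})$, it follows that
$$\sum_{j=1}^Jx_jF_j(x)\le\rho_0(\Lambda^{(0)})-\varepsilon\sum_{j=1}^Jx_jg_j.\tag{2.5}$$

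Let $M=1+\rho_0(\Lambda^{(0)})/\varepsilon$ and $\mathcal K=\{x\ge0:\sum_{j=1}^Jx_jg_j\le M\}$. As in Hartman and Stampacchia (1966), apply Brouwer's theorem to the map sending $x$ to the projection of $x+(F_1(x),\dots,F_J(x))$ onto $\mathcal K$. A fixed point $x$ satisfies
$$\sum_{j=1}^JF_j(x)(y_j-x_j)\le0\quad\text{for all }y\in\mathcal K.$$
Taking $y=0$ and using (2.5), we get $\sum_{j\ge1}x_jg_j\le M-1$. Any one coordinate of $x$ can thus be increased within $\mathcal K$, which forces $F_j(x)\le0$ for $1\le j\le J$. The corresponding prior $\pi_J$ satisfies
$$\rho(\delta^{\pi_J},\Lambda^{(j)})\le\rho_0(\Lambda^{(j)})\quad(1\le j\le J),\qquad\int g\,d\pi_J\le M+g_0.$$

We next let $J\to\infty$. Because $g\ge1$, the total masses are bounded, and a subsequence of $\pi_J$ converges vaguely on $\mathcal C$ to a finite measure $\pi$. This measure has mass at least one at $\Lambda^{(0)}$, and $\int g\,d\pi<\infty$.

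For fixed $S$, the function $w(\Lambda)e^{-\Lambda\circ S/2}$ and its product with $\Lambda$ vanish both at the boundary of $\mathcal C$ and at infinity. Hence $\delta^{\pi_J}(S)\to\delta^\pi(S)$ along the subsequence. Fatou's lemma gives $\rho(\delta^\pi,\Lambda^{(j)})\le\rho_0(\Lambda^{(j)})$ for all $j\ge1$. A second application of Fatou's lemma, with the continuity of $\rho_0$, extends this inequality to all of $\mathcal C$. Lemma 2.1 with $G=16p_*/\omega+\varepsilon\varphi$ now proves (2.1).

Finally, $z\le(1+t)(1+\log_+u)$, so $\psi(u)\le\omega\varphi$. Thus $\int m_\pi\psi(u)\,dS\le\int g\,d\pi<\infty$, and Lemma 2.2 gives admissibility. Normalizing $\pi$ does not change $\delta^\pi$. ■

## 3 Improvement upon the unbiased and the usual estimators

### 3.1 Dominance results

In this section the last term of (2.1) is offset by an explicit risk reduction.

**Theorem 3.1** *A proper Bayes estimator dominating $\delta^{UB}$ exists if and only if $p_*\ge2$. In that case, let $\kappa=4k/p_*^3$. For any estimator $\delta$ with finite risk, there is an admissible proper Bayes estimator $\delta^\pi$ such that*
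$$R(\delta^\pi,\Lambda)<(1-\kappa)R(\delta,\Lambda)+\kappa R(\delta^{UB},\Lambda)\quad\text{for all }\Lambda.$$

The choice $\delta=\delta^f$ gives (1.5). The fraction $1-\kappa$ of the risk reduction that is kept equals $0.968$ for one $5\times5$ matrix. It equals $17/18$ for three $2\times2$ matrices, the case simulated by Tsukuma and Kubokawa (2006).

**Theorem 3.2** *Let $d\ge3$, so that $\kappa_0=4p_*/(d+p_*-2)^2<1$. Let $\kappa_0<\kappa\le1$ and $c\in\mathbb R^k$. For any estimator $\delta$ with finite risk, there is an admissible proper Bayes estimator $\delta^\pi$ such that*
$$R(\delta^\pi,\Lambda)<(1-\kappa)R(\delta,\Lambda)+\kappa R(\delta^c,\Lambda)\quad\text{for all }\Lambda.$$
*In particular, every $\delta^c$ is dominated by an admissible proper Bayes estimator.*

### 3.2 Proofs

Since $\delta^{UB}-\Lambda=2\mathcal D\log q_\Lambda$, integration by parts gives the Wishart identity of Haff (1979),
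$$E_\Lambda[(\delta^{UB}-\Lambda)\circ H]=-2E_\Lambda[\mathcal D\circ H].\tag{3.1}$$
We use it only for $C^1$ fields with $\|H\|\le Ku$ and $|\mathcal D\circ H|\le Ku^2$. To justify it for these, multiply $H$ by smooth cutoff functions of $u/N$ and $t/N$, which makes its support compact in $\mathcal C$. As $\|\mathcal Du\|\le u^2$, the extra terms are at most $KE_\Lambda[u^2;u\ge N]+KE_\Lambda[u]/N$, and these vanish as $N\to\infty$.

Write $c_i=n_i-p_i-1-2a_i$, $u_i=\operatorname{tr}S_i^{-1}$, $v_i=\operatorname{tr}S_i^{-2}$ and $v=\sum_iv_i$. Put
$$H_1=\frac{d+p_*-2}{2\|S\|^2}\,S,\qquad H_2=\frac{u}{4p_*z}\,I.$$
Parts (1) and (2) below follow the calculations in Sections 3 and 6.2 of Tsukuma and Kubokawa (2006). Part (3) is modelled on the classical logarithmic correction to Hardy's inequality.

**Lemma 3.1** *We have*

(1) $R(\delta^c,\Lambda)=R(\delta^{UB},\Lambda)+4\sum_iE_\Lambda[a_i^2v_i-a_i(u_i^2+v_i)]$.

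*If $p_*\ge2$ and all $a_i\ge1$, then*

(2) $R(\delta^c+4H_1,\Lambda)\le R(\delta^c,\Lambda)-4(d+p_*-2)^2E_\Lambda[t^{-2}]$,

(3) $R(\delta^c+4H_2,\Lambda)\le R(\delta^c,\Lambda)-E_\Lambda[\varphi]/p_*$.

**Proof.** The divergence of $S_i^{-1}$ is $-(u_i^2+v_i)/2$, so (3.1) gives (1). It also gives
$$R(\delta^c+4H,\Lambda)-R(\delta^c,\Lambda)=16E_\Lambda\big[\|H\|^2-\mathcal D\circ H-Y\circ H\big],\tag{3.2}$$
where $Y=(a_1S_1^{-1},\dots,a_kS_k^{-1})$.

Now $\mathcal D\circ(S/\|S\|^2)=(d-2)/\|S\|^2$ and $Y\circ S\ge p_*$. For $H=H_1$, the bracket in (3.2) is thus at most $-(d+p_*-2)^2/(4\|S\|^2)$. Since $\|S\|\le t$, this proves (2).

The derivatives of $t$ and $u$ in the direction $I$ are $p_*$ and $-v$. Hence
$$\mathcal D\circ\Big(\frac uzI\Big)+\frac uz\,Y\circ I\ \ge\ \frac{u^2-v}z+\frac v{z^2}-\frac{p_*u}{tz^2}\ \ge\ \Big(1-\frac1{p_*}\Big)\varphi\ \ge\ \frac\varphi2,$$
where we used $u^2\ge v$, $z\ge1$ and $tu\ge p_*^2$. For $H=H_2$, the bracket in (3.2) is therefore at most $\varphi/(16p_*)-\varphi/(8p_*)$. This proves (3). ■

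**Proof of Theorem 3.1.** Let $p_*\ge2$, so that $\kappa\le4/p_*^2\le1$. Take all $a_i=1$ and put $\delta'=\delta^c+4H_2$. Since $\sum_iu_i^2\ge u^2/k\ge p_*^4/(kt^2)$, Lemma 3.1 (1) and (3) give
$$R(\delta',\Lambda)\le R(\delta^{UB},\Lambda)-E_\Lambda\Big[\frac{16p_*}{\kappa t^2}+\frac\varphi{p_*}\Big].$$
Apply Theorem 2.1 to $(1-\kappa)\delta+\kappa\delta'$ with $\varepsilon=\kappa/p_*$. The required inequality follows from convexity of the loss and $(1+t)^{-2}<t^{-2}$. Nonexistence for $p_*=1$ is Corollary 4.1 below. ■

**Proof of Theorem 3.2.** If $p_*\ge3$, then $(d+p_*-2)^2\ge4(p_*-1)^2>4p_*$. The only other case is $p_*=2$, $d=3$, where $\kappa_0=8/9$. Thus $\kappa_0<1$.

By Lemma 3.1 (1) and $u_i^2\ge v_i$, raising any $a_i<1$ to $1$ does not increase the risk. We may therefore assume that all $a_i\ge1$. Put $\eta=1-\kappa_0/\kappa$ and $\delta'=\delta^c+4(1-\eta)H_1+4\eta H_2$. Convexity and Lemma 3.1 give
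$$R(\delta',\Lambda)\le R(\delta^c,\Lambda)-E_\Lambda\Big[\frac{16p_*}{\kappa t^2}+\frac{\eta\varphi}{p_*}\Big].$$
It remains to apply Theorem 2.1 to $(1-\kappa)\delta+\kappa\delta'$ with $\varepsilon=\kappa\eta/p_*$. ■

## 4 Lower bound for the cost of a proper prior

In this section we examine the constant $16p_*$ in (2.1). Let $\nu=\sum_in_ip_i$ and $\delta^T=(\nu-4)I/t$.

**Theorem 4.1** *Suppose that a proper Bayes estimator satisfies*
$$R(\delta^\pi,\lambda I)\le R(\delta^T,\lambda I)+AE_{\lambda I}[t^{-2}]\quad\text{for all }\lambda>0.$$
*Then*
$$A\ge A_0=\frac{16\nu(\nu+2)}{\sum_in_ip_i(n_i+p_i+1)}.$$

**Proof.** Under $\Lambda=\lambda I$, the variable $\lambda t\sim\chi^2_\nu$ is independent of $U=S/t$, whose law is free of $\lambda$. Hence
$$\sigma=E\|U\|^2=E\|S\|^2/E[t^2]=16/A_0.$$

For $0<\alpha<1$, put the measure $\lambda^{\alpha-3}e^{-\lambda/2}d\lambda$ on this ray. It has a finite second moment, and its posterior mean is $\delta_\alpha=(\nu-4+2\alpha)I/(1+t)$. Multiply its marginal measure by $t^{-2}$, normalize, and denote the resulting expectation by $E^\alpha$. Then $U$ keeps its law and is independent of $t$, which has the density
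$$k_\alpha t^{\nu/2-3}(1+t)^{-(\nu/2-2+\alpha)}.$$
As $\alpha\to0$, we have $k_\alpha/\alpha\to1$ and $t\to\infty$ in probability. Integrating the assumed inequality gives
$$E^\alpha[t^2\|\delta^\pi-\delta_\alpha\|^2]\le E^\alpha[t^2\|\delta^T-\delta_\alpha\|^2]+A=A+o(1).$$
Since $\delta_\alpha\circ S\le\nu-4+2\alpha$, the Cauchy–Schwarz inequality yields
$$\limsup_{\alpha\to0}E^\alpha[\delta^\pi\circ S]\le\nu-4+\sqrt{\sigma A}.\tag{4.1}$$

Now fix $U$ and let $h(t)=-2\log L_\pi(tU)$, so that $\delta^\pi\circ S=th'(t)\ge0$. The supremum of $w(\Lambda)e^{-t\Lambda\circ U/2}$ over $\Lambda$ is a constant multiple of $t^{-\nu/2}$. As $\pi$ is finite, for any $t_0>0$ we get $h(t)-h(t_0)\ge\nu\log(t/t_0)-K$, with $K$ depending on $U$ and $t_0$. Therefore
$$\int_{t_0}^\infty t^{-\alpha}h'(t)\,dt=\alpha\int_{t_0}^\infty t^{-1-\alpha}\{h(t)-h(t_0)\}\,dt\ge t_0^{-\alpha}\Big(\frac\nu\alpha-K\Big).$$
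On $t\ge t_0$ the density of $t$ is at least $k_\alpha\{t_0/(1+t_0)\}^{\nu/2}t^{-1-\alpha}$. Applying Fatou's lemma in $U$ and then letting $t_0\to\infty$, we obtain $\liminf_{\alpha\to0}E^\alpha[\delta^\pi\circ S]\ge\nu$. Together with (4.1), this gives $\sigma A\ge16$. ■

**Corollary 4.1** *If $p_*=1$, no proper Bayes estimator dominates $\delta^{UB}$.*

**Proof.** Here $A_0=16$, whereas $R(\delta^{UB},\lambda)=R(\delta^T,\lambda)+4E_\lambda[t^{-2}]$ by Lemma 3.1 (1). ■

**Remark 4.1** By scaling, $E_{\lambda I}[\varphi]$ is a fixed multiple of $E_{\lambda I}[t^{-2}]$. Hence the constant $16p_*$ in Theorem 2.1 cannot be replaced by one below $A_0$. It is exact for $p_*=1$, and asymptotically exact as $n_1=\dots=n_k\to\infty$ with the dimensions fixed. For $k=1$ it is always within a factor of two of the best constant, since $A_0=16(n_1p_1+2)/(n_1+p_1+1)>8p_1$.

## 5 Admissibility under the superharmonic condition

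In this section we ask when (1.4) itself can produce an admissible estimator. Put $\gamma_i=\sqrt{(p_i+1)/2}$ and $C=(\gamma_1I_{p_1},\dots,\gamma_kI_{p_k})$, so that $\|C\|^2=d$. Let $\mathcal U=\{U\in\mathcal C:\operatorname{tr}U=1\}$. For $S=tU$ we have $dS\propto t^{d-1}dt\,dU$.

### 5.1 Inadmissibility in small samples

**Theorem 5.1** *Suppose that $n_i\le3p_i/2+1$ for all $i$. If $f$ is a positive $C^2$ function on $\mathcal C$ with $\mathcal D\circ\mathcal Df\le0$, then $\delta^f$ is neither admissible nor proper Bayes.*

For these sample sizes, then, none of the estimators in Theorem 3.1 can be obtained from (1.4).

**Proof.** Suppose that $\delta^f$ is admissible or proper Bayes. Under quadratic loss and positive densities, an admissible estimator is an almost everywhere limit of Bayes estimators for finitely supported priors (Lehmann and Casella (1998), Theorem 5.7.15). Each posterior mean lies in $\mathcal C$. Since $\log L_\pi$ is convex, it also satisfies $(\delta^\pi(S)-\delta^\pi(S'))\circ(S-S')\le0$.

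Write $m=f^2=L\prod_i|S_i|^{\mu_i}$, so that $\delta^f=-2\mathcal D\log L$. Passing to the limit and using continuity, we see that $\log L$ is convex and that $L$ is nonincreasing in the positive semidefinite order.

Let $F(s)=f(sC)$. By convexity of $\log L$, the Hessian of $\log f$ at $sC$ becomes nonnegative definite when $\mu_i/(2s^2\gamma_i^2)$ times the identity is added on the $i$-th block. The added operator has trace $\sum_ip_i\mu_i/(2s^2)$. Bound the trace of the sum, and the squared norm of the gradient, by their components in the direction $C/\sqrt d$. This gives
$$0\ge\frac{\mathcal D\circ\mathcal Df}{f}(sC)\ge\frac{F''(s)}{d\,F(s)}-\frac{\sum_ip_i\mu_i}{2s^2}.$$
Define $\theta>0$ by $\theta(\theta+1)=(d/2)\sum_ip_i\mu_i$. Our assumption and (1.1) give $\mu_i\le p_i/4$ and $p_*>4$. Hence
$$\theta(\theta+1)\le d(2d-p_*)/8<d(d-2)/4,$$
so that $\eta=d-2-2\theta>0$.

The positive function $G=s^\theta F$ satisfies $(s^{-2\theta}G')'\le0$. A negative value of $G'$ would force $G$ to become negative, so $G$ is nondecreasing. Since $tC-S$ is positive semidefinite, $L(S)\ge L(tC)$. It follows that
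$$m(tU)\ge K^{-1}t^{-2\theta}\prod_i|U_i|^{\mu_i}\qquad(t\ge1).\tag{5.1}$$
Thus $\int m\,dS=\infty$. If $\delta^f$ were $\delta^\pi$ for a finite $\pi$, then $m$ would be proportional to the integrable function $m_\pi$. So $\delta^f$ is not proper Bayes.

To rule out admissibility we use a transience argument in the spirit of Brown (1971). Take a smooth function $0\le\chi\le1$, not identically zero, with compact support in $\mathcal U$. Let
$$\Phi(S)=\chi(U)(1-t^{-\eta})_+t^{-d}S.$$
For $t>1$ we have $\mathcal D\circ\Phi=\eta\chi t^{-d-\eta}$. By (5.1), $\Phi/m$ is bounded and $\|\Phi\|^2/m\le K\,\mathcal D\circ\Phi$. Also $\delta^f-\Lambda=2\mathcal D\log(q_\Lambda/m)$, and $q_\Lambda/m$ decays exponentially on the support of $\Phi$. Wherever $R(\delta^f,\Lambda)$ is finite, integration by parts along rays gives
$$R(\delta^f+\varepsilon\Phi/m,\Lambda)-R(\delta^f,\Lambda)=\int\frac{q_\Lambda}m\Big\{\varepsilon^2\frac{\|\Phi\|^2}m-4\varepsilon\,\mathcal D\circ\Phi\Big\}dS.$$
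This is negative for a small $\varepsilon>0$ free of $\Lambda$. An admissible estimator has finite risk at some $\Lambda$, so $\delta^f$ is not admissible. ■

### 5.2 An admissible estimator in closed form

Write $S_i=O_i\operatorname{diag}(\ell_{i1},\dots,\ell_{ip_i})O_i^t$ with $O_i$ orthogonal, and put $y=C\circ S$. Consider
$$f_\beta=f_0\,(1+y)^{-\beta},\qquad f_0=\prod_i\prod_{a\le b}(\ell_{ia}+\ell_{ib})^{1/2}.$$
Here $f_0^2$ is a homogeneous polynomial in $S$ of degree $d$. The estimator $\delta^\beta=\delta^{f_\beta}$ has the components
$$\delta_i^\beta=O_i\operatorname{diag}_a\Big(\frac{n_i-p_i-3}{\ell_{ia}}-\sum_{b\ne a}\frac2{\ell_{ia}+\ell_{ib}}+\frac{4\beta\gamma_i}{1+y}\Big)O_i^t.$$
Let
$$Q=\frac1{32}\Big[\sum_ip_i\{(p_i+1)(p_i+3)\}^{1/3}\Big]^3.$$

**Theorem 5.2** *Suppose that $p_*\ge2$ and $n_i>4p_i$ for all $i$. Let $\beta>d-1$ and $d\beta(\beta+1-d)\le Q$. Then $f_\beta$ satisfies (1.4), and $\delta^\beta$ is an admissible generalized Bayes estimator dominating $\delta^{UB}$. Its prior is proper if and only if $\beta>d$.*

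Such a $\beta$ always exists, and it can be taken above $d$ exactly when $Q>d^2$. If all $p_i=p$, then $Q/d^2=kp(p+3)/\{8(p+1)\}$, which exceeds one whenever $kp\ge7$.

The proof uses the following consequence of classical facts about zonal polynomials.

**Lemma 5.1** *Let $a_0>(p-1)/2$, and let $\ell_1,\dots,\ell_p$ be the eigenvalues of a positive definite matrix $X$. Then $|X|^{-a_0}\prod_{a<b}(\ell_a^{-1}+\ell_b^{-1})$ is the Laplace transform of a nonnegative density on the positive definite cone.*

**Proof.** The product $s(x)=\prod_{a<b}(x_a+x_b)$ is the Schur polynomial of the partition $(p-1,\dots,1,0)$. It is thus the character of a polynomial representation $\varrho$ of $GL_p(\mathbb R)$ on a subspace $W$ of a tensor power of $\mathbb R^p$, with $\varrho(G^t)=\varrho(G)^t$.

Let $G$ act on $\operatorname{End}W$ by $Z\mapsto\varrho(G)Z\varrho(G)^t$. The identity operator $\Omega$ is fixed by $O(p)$, and $\langle G\Omega,\Omega\rangle=s(GG^t)$. Split $\operatorname{End}W$ into orthogonal irreducible subspaces. Each component of $\Omega$ is again fixed by $O(p)$. For an $O(p)$-fixed unit vector $e$ in an irreducible polynomial representation, $\langle Ge,e\rangle=Z_\tau(GG^t)/Z_\tau(I_p)$ for some zonal polynomial $Z_\tau$ (James (1961); Macdonald (1995), Section VII.3). Hence $s$ is a nonnegative combination of zonal polynomials.

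Each $Z_\tau$ is positive on the cone. By Constantine (1963), for $a_0>(p-1)/2$ the integral
$$\int_{\Xi>0}e^{-\operatorname{tr}X\Xi}\,|\Xi|^{a_0-(p+1)/2}Z_\tau(\Xi)\,d\Xi$$
is a positive multiple of $|X|^{-a_0}Z_\tau(X^{-1})$. The lemma follows. ■

**Proof of Theorem 5.2.** We first verify (1.4). Consider one block and omit its index. On orthogonally invariant functions the Laplacian is
$$\sum_a\partial_a^2+\sum_{a<b}\frac{\partial_a-\partial_b}{\ell_a-\ell_b},\qquad\partial_a=\partial/\partial\ell_a.$$
Let $r_{ab}=(\ell_a+\ell_b)^{-1}$ and $x_a=\partial_a\log f_0=(\ell_a^{-1}+\sum_{b\ne a}r_{ab})/2$. Put
$$V_1=\sum_a\ell_a^{-2},\qquad V_2=\sum_{a<b}r_{ab}^2,\qquad V_3=\sum_{a<b}\Big(\frac1{\ell_a\ell_b}+\sum_{j\ne a,b}r_{aj}r_{bj}\Big).$$
Direct calculation gives
$$\sum_a\partial_ax_a=-\frac{V_1}2-V_2,\qquad\sum_ax_a^2=\frac{V_1}4+\frac{V_2+V_3}2,\qquad\sum_{a<b}\frac{x_a-x_b}{\ell_a-\ell_b}=-\frac{V_3}2.$$
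The block therefore contributes $-V_1/4-V_2/2$ to $\mathcal D\circ\mathcal Df_0/f_0$, and by continuity this holds at repeated eigenvalues too. The cancellation of $V_3$ is of the kind familiar from Calogero systems (Olshanetsky and Perelomov (1983)).

With $\bar\ell_i=\operatorname{tr}S_i/p_i$, we have $y=\sum_i\gamma_ip_i\bar\ell_i$. The inequalities of Jensen and Hölder give
$$-\frac{\mathcal D\circ\mathcal Df_0}{f_0}\ge\sum_i\frac{p_i(p_i+3)}{16\bar\ell_i^{\,2}}\ge\frac Q{y^2}.$$
The $d$ numbers $(\ell_{ia}+\ell_{ib})/(2\gamma_i)$, $a\le b$, add up to $y$. Their reciprocals add up to $2C\circ\mathcal D\log f_0$, which is consequently at least $d^2/y$. Hence
$$\frac{\mathcal D\circ\mathcal Df_\beta}{f_\beta}\le-\frac Q{y^2}+\frac{d\beta(\beta+1-d)}{(1+y)^2}<0.$$
The same formulas show that $\mathcal D\log f_\beta$ obeys the growth bounds required for (3.1). Thus (1.3) holds, and $\delta^\beta$ dominates $\delta^{UB}$.

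We next identify the prior. We have
$$\frac{f_\beta^2}{\prod_i|S_i|^{\mu_i}}\propto(1+y)^{-2\beta}\prod_i\Big\{|S_i|^{-(\mu_i-p_i)}\prod_{a<b}(\ell_{ia}^{-1}+\ell_{ib}^{-1})\Big\}.$$
The first factor is the Laplace transform of a gamma measure on the ray through $C$. Lemma 5.1 applies to the other factors, because $n_i>4p_i$ means $\mu_i-p_i>(p_i-1)/2$. Convolving the measures, rescaling by two and dividing by $w$, we obtain a prior $\pi$ on $\mathcal C$ with $m_\pi\propto f_\beta^2$. Thus $\delta^\beta=\delta^\pi$. Since $t\le y\le Kt$, the mass of $\pi$ is finite exactly when $\int_0^\infty t^{2d-1}(1+t)^{-2\beta}dt$ is finite, that is, when $\beta>d$.

It remains to check the condition of Lemma 2.2. By (2.2),
$$\int f_\beta^2\,\psi(u)\,dS\le K\int_0^\infty\frac{t^{2d-3}(1+|\log t|)^2}{(1+t)^{2\beta}}\,dt\int_{\mathcal U}f_0^2(U)\,\psi(\operatorname{tr}U^{-1})\,dU.$$
The first integral is finite because $d\ge2$ and $\beta>d-1$. Let $\ell$ be the smallest eigenvalue among the components of $U$. Then $f_0^2(U)\le K\ell$, and the second integrand is at most $K\ell^{-1}(1+|\log\ell|)^{-2}$. For $x<1/p_*$, the set $\{\ell>x\}$ equals $xI+(1-p_*x)\mathcal U$, so its complement in $\mathcal U$ has measure $O(x)$. Summing over dyadic ranges of $\ell$ bounds the second integral by $K\sum_jj^{-2}<\infty$. ■

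## References

[1] Berger, J. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters, *Ann. Statist.*, **8**, 545–571.

[2] Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility, *Ann. Math. Statist.*, **22**, 22–42.

[3] Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, **42**, 855–903.

[4] Brown, L.D. and Hwang, J.T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, **1**, 205–230, Academic Press, New York.

[5] Constantine, A.G. (1963). Some non-central distribution problems in multivariate analysis, *Ann. Math. Statist.*, **34**, 1270–1285.

[6] Dey, D.K. (1987). Improved estimation of a multinormal precision matrix, *Statist. Probab. Lett.*, **6**, 125–128.

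[7] Eaton, M.L. (1992). A statistical diptych: admissible inferences – recurrence of symmetric Markov chains, *Ann. Statist.*, **20**, 1147–1179.

[8] Efron, B. and Morris, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices, *Ann. Statist.*, **4**, 22–32.

[9] Haff, L.R. (1977). Minimax estimators for a multinormal precision matrix, *J. Multivariate Anal.*, **7**, 374–385.

[10] Haff, L.R. (1979). An identity for the Wishart distribution with applications, *J. Multivariate Anal.*, **9**, 531–544.

[11] Hartman, P. and Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations, *Acta Math.*, **115**, 271–310.

[12] Hodges, J.L. and Lehmann, E.L. (1952). The use of previous experience in reaching statistical decisions, *Ann. Math. Statist.*, **23**, 396–407.

[13] James, A.T. (1961). Zonal polynomials of the real positive definite symmetric matrices, *Ann. of Math.*, **74**, 456–469.

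[14] Lehmann, E.L. and Casella, G. (1998). *Theory of Point Estimation*, 2nd ed., Springer, New York.

[15] Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models, arXiv:2611.19374.

[16] Macdonald, I.G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press.

[17] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory*, Wiley, New York.

[18] Olshanetsky, M.A. and Perelomov, A.M. (1983). Quantum integrable systems related to Lie algebras, *Phys. Rep.*, **94**, 313–404.

[19] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

[20] Strawderman, W.E. (1971). Proper Bayes minimax estimators of the multivariate normal mean, *Ann. Math. Statist.*, **42**, 385–388.

[21] Tsukuma, H. and Konno, Y. (2006). On improved estimation of normal precision matrix and discriminant coefficients, *J. Multivariate Anal.*, **97**, 1477–1500.

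[22] Tsukuma, H. and Kubokawa, T. (2006). Simultaneous estimation of normal precision matrices, manuscript dated December 27, 2006.

[23] Tsukuma, H. and Kubokawa, T. (2009). Minimax estimation of normal precisions via expansion estimators, *J. Statist. Plann. Inference*, **139**, 295–309.

[24] Yekutieli, D., Xiang, D., Wallin, J. and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices, arXiv:2606.24751.
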